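\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{algo}[proposition]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\setlist[enumerate]{label=(\alph*)}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\amax}{\alpha_{\max}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Stationarity Guarantees and Rates for Projection-based Methods with Momentum and General Directions}
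\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient methods on an arbitrary closed set, with or without momentum, are known to accumulate at Bouligand stationary points if the gradient is continuous, and at proximally stationary points if it is locally Lipschitz. We show that these results are the two ends of one quantitative statement. If $\omega$ is a modulus of continuity of the gradient, then no feasible displacement of length $t$ from an accumulation point decreases the linearized objective by more than a constant times $t\,\omega(t)+t^2$. The constant is explicit and independent of the feasible set. Locally, this is the strongest first-order necessary condition for that smoothness class.

We also prove a non-asymptotic version. For a $\nu$-H\"older gradient, the momentum method of Lapucci and Scuppa satisfies the condition up to $O(N^{-(1+\nu)/2})$ within $N$ iterations, and this order is exact. One extra term in the acceptance test gives $O(1/N)$ for every modulus.

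Finally, we allow arbitrary bounded search directions. If the search curve meets the gradient ray with order $a>1$, the guaranteed H\"older exponent becomes $\min\{\nu,1-1/a\}$, and this is sharp. Nothing is lost if the curve coincides with the ray for small stepsizes. All the results extend to composite problems.
\end{abstract}

\section{Introduction}

This paper concerns the limit points of first-order methods for the problem
\begin{equation}\label{eq:set}
\min_{x\in\X}\ f(x)\quad\text{s.t. }x\in D,
\end{equation}
where $\X$ is a Euclidean space, $f:\X\to\R$ is continuously differentiable, and $D$ is any nonempty closed set onto which we can project. Sparsity, rank and complementarity constraints are typical examples \cite{JKMW}. Our results are of interest already for \eqref{eq:set}. Since the proofs are the same, we give them for the composite problem
\begin{equation}\label{eq:comp}
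\min_{x\in\X}\ F(x):=f(x)+g(x),
\end{equation}
where $g:\X\to\R\cup\{+\infty\}$ is proper and lower semicontinuous, and $g+\frac1{2\bar\alpha}\|\cdot\|^2$ is bounded below for some $\bar\alpha>0$. Problem \eqref{eq:set} corresponds to the indicator function of $D$, with $\bar\alpha$ arbitrary.

A feasible point of \eqref{eq:set} is called M-, B- or P-stationary if the negative gradient lies in the limiting, regular or proximal normal cone to $D$, respectively \cite{RW,OW}. These conditions are listed in increasing order of strength. The projected gradient method (PGM) with nonmonotone backtracking accumulates at M-stationary points \cite{JKMW}; see \cite{KM,DM,JW} for problem \eqref{eq:comp}. Such points may still admit tangent descent directions \cite{LKB}. P-stationarity was obtained for a globally Lipschitz gradient in \cite{TSP,Pau}. Olikier and Waldspurger \cite{OW} then proved B-stationarity for a continuous gradient and P-stationarity for a locally Lipschitz one. The second result has since been extended to problem \eqref{eq:comp} by Kume and Yamada \cite{KY}, and to upper-$\mathcal C^2$ objectives by Kanzow, Kr\"uger and Lehmann \cite{KKL}.

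The work closest to ours is that of Lapucci and Scuppa \cite{LS1,LS2}. Their Geometric Gradient Method with Momentum (GGMM) picks $\alpha_{k0}\in[\amin,\amax]$ and $\beta_{k0}\in[0,\beta_{\max}]$. For $\alpha=\alpha_{k0},\delta\alpha_{k0},\delta^2\alpha_{k0},\dots$ it computes
\begin{equation}\label{eq:ggmm}
y\in P_D\big(x_k-\alpha\nabla f(x_k)+\beta_{k0}\chi_k(\alpha)(x_k-x_{k-1})\big),\qquad
\chi_k(\alpha)=\Big(\frac{\max\{\alpha-\tau,0\}}{\alpha_{k0}-\tau}\Big)^{a},
\end{equation}
until
\begin{equation}\label{eq:oldtest}
f(y)\le\mu_k-\frac{c}{2\alpha}\|y-x_k\|^2 .
\end{equation}
Here $c,\delta\in(0,1)$, $0\le\tau<\amin$, $a\ge1$, and $\mu_k$ is a max-type or average-type reference value. In \cite{LS1}, the two conclusions of \cite{OW} are proved for $\tau>0$, and M-stationarity is proved for $\tau=0$, $a\ge2$. The revised version \cite{LS2} obtains B- and P-stationarity for $\tau=0$, $a>1$. With the max-rule, both versions assume that $f$ is bounded below and uniformly continuous on a sublevel set. General directions and composite problems are listed as future work in \cite{LS1}.

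These theorems distinguish only two smoothness classes. For a H\"older continuous gradient they give B-stationarity, which is strictly weaker than the condition that local minimizers satisfy (Example~\ref{ex:between}). Moreover, the proofs of B-stationarity are by contradiction, at a scale that depends on $D$ and on the limit point, so they give no bound after finitely many iterations. Residual rates such as those of \cite{DM} require a locally Lipschitz gradient.

We obtain the following results.
\begin{enumerate}[i)]
\item \emph{The strongest stationarity condition for every smoothness class} (Theorem~\ref{th:main}). For instance, if $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$ with $\nu\in(0,1]$, then every accumulation point $\bar x$ of GGMM satisfies
\begin{equation}\label{eq:holder}
\langle-\nabla f(\bar x),z-\bar x\rangle\le\frac{10}{\delta(1-c)}\max\Big\{H\|z-\bar x\|^{1+\nu},\frac{\|z-\bar x\|^2}{\amin}\Big\}\qquad\forall z\in D .
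\end{equation}
The method need not know $H$ or $\nu$. The local form of the result uses only a one-sided Taylor bound at the single point $\bar x$. It holds for all $\tau\ge0$ and $a\ge1$, without uniform continuity or boundedness from below, and it contains the stationarity theorems of \cite{LS1,LS2}.
\item \emph{Worst-case rates} (Theorem~\ref{th:rate}). One of the first $N$ iterates of GGMM satisfies \eqref{eq:holder} up to an additive error $O(N^{-(1+\nu)/2})$, and this order is exact. With an Armijo-type term added to \eqref{eq:oldtest}, the error is $O(1/N)$ for every modulus of continuity.
\item \emph{General directions} (Corollary~\ref{cor:dir}). After one more change to the test, any bounded direction can replace the momentum direction. For $\tau>0$ the order of stationarity is unchanged. For $\tau=0$ and $a>1$ the local exponent $1+\nu$ becomes $\min\{1+\nu,\,2-1/a\}$, which is sharp. In particular, the P-stationarity theorem of \cite{LS2} does not extend to gradient-related directions for any $a$.
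\end{enumerate}
All three rest on one inequality for a single backtracking loop (Proposition~\ref{pr:key}). It compares each point $z$ with a trial stepsize chosen according to the distance $\|z-x_k\|$, and so it needs no lower bound on the accepted stepsize.

Section~\ref{sec:prelim} introduces the scale of stationarity conditions. Section~\ref{sec:example} shows what goes wrong with general directions. Section~\ref{sec:alg} states the method and then studies its inner loop (Section~\ref{sec:inner}), its accumulation points (Section~\ref{sec:limit}) and its rates (Section~\ref{sec:rates}). Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Throughout, $0<\amin\le\amax<\bar\alpha$. For $\alpha\in(0,\amax]$, the set
\[
\prox_{\alpha g}(v)=\argmin_{y\in\X}\Big\{g(y)+\frac1{2\alpha}\|y-v\|^2\Big\}
\]
is nonempty, and it equals $P_D(v)$ for problem \eqref{eq:set}. Its elements stay bounded, uniformly in $\alpha$, when $v$ stays bounded. Indeed, take $C\ge0$ with $g\ge-C-\frac1{2\bar\alpha}\|\cdot\|^2$ and $x_0\in\dom g$. Every $y\in\prox_{\alpha g}(v)$ satisfies
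\begin{equation}\label{eq:proxbdd}
\|y-v\|^2-\frac{\amax}{\bar\alpha}\|y\|^2\le\|x_0-v\|^2+2\amax(|g(x_0)|+C).
\end{equation}

For $x\in\dom g$ and $z\in\X$, we define the linearized decrease and the Taylor remainder by
\[
\ell_x(z)=g(x)-g(z)-\langle\nabla f(x),z-x\rangle,\qquad
R_x(z)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle .
\]
Thus $F(x)-F(z)=\ell_x(z)-R_x(z)$. The point $x$ is
\begin{itemize}
\item \emph{B-stationary} if $\ell_x(z)\le o(\|z-x\|)$ as $z\to x$, that is, if $-\nabla f(x)$ is a regular subgradient of $g$ at $x$;
\item \emph{P-stationary} if $\ell_x(z)\le O(\|z-x\|^2)$ as $z\to x$, that is, if $-\nabla f(x)$ lies in the proximal subdifferential $\partial_Pg(x)$.
\end{itemize}
For problem \eqref{eq:set} these are the notions of the Introduction \cite[Ch.~6 and 8]{RW}. We interpolate between them as follows.

\begin{definition}
A \emph{modulus} is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(0)=0$ and $\omega(t)/t$ is nonincreasing on $(0,\infty)$. We write $\Omega(t)=t\,\omega(t)$, and likewise $\Omega_0$ for $\omega_0$, and so on. A point $x\in\dom g$ is \emph{$\omega$-stationary} if there is $C>0$ such that
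\[
\ell_x(z)\le C\,\Omega(\|z-x\|)\qquad\text{for all $z$ near $x$.}
\]
\end{definition}

Moduli are subadditive. Sums, maxima and positive multiples of moduli are moduli. The choice $\omega(t)=t$ gives P-stationarity, and $\omega(t)=t^\nu$ corresponds to the H\"older subgradients of Borwein and Preiss \cite{BP}.

A second kind of function will measure how fast a search curve approaches the gradient ray.

\begin{definition}
A \emph{gauge} is a nondecreasing function $\gamma:(0,\amax]\to[0,\infty)$ with $\gamma(\alpha)/\alpha\to0$ as $\alpha\to0$. We associate with it the function
\[
\omega_\gamma(t)=\sup_{0<\alpha\le\amax}\frac{\min\{t,\gamma(\alpha)\}}{\alpha}.
\]
\end{definition}

\begin{lemma}\label{le:mod}
\begin{enumerate}
\item Every bounded $\varphi:(0,T]\to[0,\infty)$ with $\varphi(t)\to0$ as $t\to0$ is majorized by a modulus.
\item For every gauge $\gamma$, the function $\omega_\gamma$ is a modulus, and $0\le v\le\gamma(\alpha)$ implies $v\le\alpha\,\omega_\gamma(v)$.
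\item If $\gamma(\alpha)\le\Gamma\alpha^a$ with $a>1$, then $\omega_\gamma(t)\le\Gamma^{1/a}t^{1-1/a}$. If $\gamma$ vanishes on $(0,\tau]$ with $\tau>0$, then $\omega_\gamma(t)\le t/\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

By part (a), a point is B-stationary if and only if it is $\omega$-stationary for some modulus. Since $\nabla f$ is uniformly continuous on every closed ball $U$, part (a) also gives a modulus $\omega_U$ with
\begin{equation}\label{eq:unif}
|R_x(y)|\le\Omega_U(\|y-x\|)\qquad\forall x,y\in U .
\end{equation}

The next statement shows that $\omega$-stationarity is the strongest first-order necessary condition for objectives whose gradient has modulus $O(\omega)$. It is the analogue of \cite[Thm.~6.11]{RW} for regular normals and of \cite[Thm.~2.5]{OW} for proximal normals.

\begin{proposition}\label{pr:best}
A point $x\in\dom g$ is $\omega$-stationary if and only if it is a local minimizer of $\tilde f+g$ for some differentiable $\tilde f$ such that $\nabla\tilde f(x)=\nabla f(x)$ and, for some $C'$, $\|\nabla\tilde f(y)-\nabla\tilde f(z)\|\le C'\omega(\|y-z\|)$ for all $y,z\in\X$.
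\end{proposition}
\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\begin{example}\label{ex:between}
Let $0<\nu'\le\nu<1$, $D=\{(\xi,|\xi|^{1+\nu'})\mid\xi\in\R\}$ and $f(\xi,\zeta)=|\xi|^{1+\nu}-\zeta$. The gradient is $\nu$-H\"older but not locally Lipschitz. On $D$ we have $\ell_0(z)=|\xi|^{1+\nu'}$, so the origin is B-stationary.

If $\nu'<\nu$, the origin is a strict local \emph{maximizer} of $f$ on $D$. The theorems of \cite{OW,LS1,LS2} do not exclude it as a limit point. Theorem~\ref{th:main} excludes it for GGMM, because it is not $t^\nu$-stationary.

If $\nu'=\nu$, the origin is a global minimizer, and it is not $\omega$-stationary for any $\omega(t)=o(t^\nu)$.
\end{example}

\section{Curve Backtracking along a General Direction can Miss Stationarity}\label{sec:example}

The natural way to use a direction $d_k$ in the scheme \eqref{eq:ggmm} is to project the point
\begin{equation}\label{eq:curve}
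x_k-\alpha\nabla f(x_k)+\alpha_{k0}\chi_k(\alpha)\big(d_k+\nabla f(x_k)\big).
\end{equation}
This curve starts at $x_k+\alpha_{k0}d_k$. It reduces to the curve of GGMM when $d_k$ is the heavy-ball direction. It is shown in \cite{LS1} that backtracking along the straight line $x_k+\alpha d_k$ can fail. The following example shows that bending the line leaves two difficulties.

\begin{example}\label{ex:dir}
Let $a>1$, $\varrho=2-1/a$, and
\[
D=\big\{\big(\xi,\tfrac12\max\{-\xi,0\}^{\varrho}\big)\mid\xi\in\R\big\},\qquad f(\xi,\zeta)=\tfrac14\xi^2-\zeta .
\]
The set $D$ is a $\mathcal C^1$ curve on which $f$ is coercive. Take $\amin=\amax=1$, $\tau=0$, $x_0=(2,0)$ and $d_k=-\nabla f(x_k)+(1,0)$. Since $\|\nabla f\|^2=\xi^2/4+1\ge\max\{|\xi|,1\}$, these directions are gradient-related:
\[
\langle\nabla f(x_k),d_k\rangle\le-\tfrac12\|\nabla f(x_k)\|^2,\qquad\|d_k\|\le2\|\nabla f(x_k)\| .
\]

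Suppose that $x_k=(\xi,0)$ with $\xi>0$, and let $\alpha\in(0,1]$. The point \eqref{eq:curve} is $v=(v_1,\alpha)$, where $v_1=(1-\alpha/2)\xi+\alpha^a>\alpha^a$. Projecting $v$ means maximizing $2\langle v,z\rangle-\|z\|^2$ over $z\in D$. On the right half-axis the maximum is $v_1^2>\alpha^{2a}$, attained only at $(v_1,0)$. At $z=(-t,t^\varrho/2)$ with $t>0$, the value is at most
\[
\alpha t^\varrho-t^2=(\alpha^{2a})^{\frac1{2a}}(t^2)^{1-\frac1{2a}}-t^2\le\alpha^{2a}.
\]
Hence $P_D(v)=\{(v_1,0)\}$. This has two consequences.
\begin{enumerate}[i)]
\item The first trial point at $x_0$ is $x_0$ itself, and it passes the test \eqref{eq:oldtest}. The method therefore stays forever at a point that is not even M-stationary. The same happens for $\tau>0$, since the first trial point does not depend on $\tau$.
\item For $\tau=0$, \emph{whatever acceptance test is used}, all iterates lie on the open right half-axis. No point of this half-axis is M-stationary. At the origin we have $\ell_0(-t,t^\varrho/2)=t^\varrho/2$, so the origin is not $\omega$-stationary for any $\omega(t)=o(t^{1-1/a})$. In particular, no accumulation point is P-stationary.
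\end{enumerate}
\end{example}

We will remove the first difficulty by including the deviation from the gradient ray in the acceptance test. The second cannot be removed, but we will show that the exponent $1-1/a$ is the only loss.

\section{A Proximal Method with Momentum and General Directions}\label{sec:alg}

Let $s_k=x_k-x_{k-1}$. We add two vectors to the gradient step, both with arbitrary direction. The first has length controlled by $\|s_k\|$, like a momentum term. The second is controlled only by a gauge. The reference value is given by one of two rules:
\begin{enumerate}
\item the \emph{max-rule} \cite{GLL}, in the relaxed form used in \cite{LS2}: for an integer $M\ge0$ and a summable sequence $\eta_k\ge0$, possibly zero,
\[
\mu_k=\Phi_k+\eta_k,\qquad\Phi_k=\max\{F(x_i)\mid\max\{0,k-M\}\le i\le k\};
\]
\item the \emph{average-rule} \cite{ZH}: for $p\in(0,1]$, $\mu_0=F(x_0)$ and $\mu_k=(1-p)\mu_{k-1}+pF(x_k)$.
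\end{enumerate}
To treat both together, we set $p=1$ in case (a), and $M=0$, $\eta_k=0$ in case (b).

\begin{algo}\label{alg}
Take $x_{-1}=x_0\in\dom g$, $b\ge0$, a gauge $\gamma$, $c,\delta\in(0,1)$ and $\sigma\in[0,1)$. For $k=0,1,\dots$:
\begin{enumerate}[1.]
\item Compute $\mu_k$ and choose $\alpha_{k0}\in[\amin,\amax]$.
\item For $j=0,1,\dots$, set $\alpha_{kj}=\delta^j\alpha_{k0}$ and choose $u_{kj}=m_{kj}+w_{kj}$ with
\[
\|m_{kj}\|\le b\,\alpha_{kj}\|s_k\|,\qquad\|w_{kj}\|\le\gamma(\alpha_{kj}).
\]
Choose $y_{kj}\in\prox_{\alpha_{kj}g}\big(x_k-\alpha_{kj}\nabla f(x_k)+u_{kj}\big)$ and set $q_{kj}=Q_{kj}(y_{kj})$, where
\[
Q_{kj}(y)=\ell_{x_k}(y)+\frac{\langle u_{kj},y-x_k\rangle}{\alpha_{kj}}-\frac{\|y-x_k\|^2}{2\alpha_{kj}} .
\]
Leave this inner loop at the first $j$ such that
\begin{equation}\label{eq:test}
F(y_{kj})\le\mu_k-\frac{c}{2\alpha_{kj}}\big(\|y_{kj}-x_k\|^2+\|w_{kj}\|^2\big)-\sigma q_{kj}.
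\end{equation}
\item Set $x_{k+1}=y_{kj}$, and denote the accepted values by $\alpha_k,u_k,w_k,q_k$.
\end{enumerate}
\end{algo}

We omit a stopping test, since it would only truncate the sequence; see Remark~\ref{re:stop}. The term $\sigma q_{kj}$ is an Armijo-type term in the spirit of \cite{TY}, and it needs no further evaluation of $f$, $g$ or the proximal map.

GGMM is the case of problem \eqref{eq:set} with $\gamma=0$, $\sigma=0$ and $m_{kj}=\beta_{k0}\chi_k(\alpha_{kj})s_k$. Indeed, $\chi_k(\alpha)\le\alpha/\alpha_{k0}$ for $\alpha\le\alpha_{k0}$, so $b=\beta_{\max}/\amin$ works for all $\tau\ge0$ and $a\ge1$.

Completing the square shows that $y_{kj}$ maximizes $Q_{kj}$. Hence $q_{kj}\ge Q_{kj}(x_k)=0$ and $F(x_{k+1})\le\mu_k$. Under both rules it follows that $F(x_k)\le\mu_k$ for all $k$. By \eqref{eq:proxbdd}, the trial points stay bounded whenever $x_k$ and $s_k$ do.

We call a modulus \emph{admissible} if $\omega(t)\ge\max\{\omega_\gamma(t),t/\amin\}$ for all $t$. We measure stationarity by
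\begin{equation}\label{eq:theta}
\Theta_\omega(x)=\sup_{z\in\dom g}\big\{\ell_x(z)-\kappa\,\Omega(\|z-x\|)\big\}\ \ge0,\qquad
\kappa=\frac{10}{\delta(1-c)(1-\sigma)} .
\end{equation}
The equality $\Theta_\omega(x)=0$ is a global form of $\omega$-stationarity. As a supremum of lower semicontinuous functions, $\Theta_\omega$ is lower semicontinuous. It therefore cannot tend to zero along a sequence and be positive at the limit, which is the defect of the usual residual identified in \cite{LKB}.

\subsection{The backtracking procedure}\label{sec:inner}

We begin with three inequalities for a single trial.

\begin{lemma}\label{le:trial}
Consider a trial $(k,j)$ and drop the indices, so that $x=x_k$, $y=y_{kj}$, and so on. Let $r=\|y-x\|$, and let $e,v\ge0$ satisfy $\|u\|\le\alpha e+v$ and $\|w\|\le v$. Then, for all $z\in\X$ and with $t=\|z-x\|$,
\begin{align}
\ell_x(z)&\le q+et+\frac{vt}{\alpha}+\frac{t^2}{2\alpha},\label{eq:cmp}\\
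q&\le F(x)-F(y)+R_x(y)+er+\frac{v^2}{2\alpha}.\label{eq:any}
\end{align}
If the trial is rejected, then also
\begin{equation}\label{eq:rej}
\mu-F(x)+(1-\sigma)q\le R_x(y)+er-\frac{(1-c)r^2}{4\alpha}+\frac{2v^2}{(1-c)\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:cmp} follows from $Q(z)\le q$. From $q=Q(y)$ and $\ell_x(y)=F(x)-F(y)+R_x(y)$ we get
\begin{equation}\label{eq:id}
q\le F(x)-F(y)+R_x(y)+er+\frac{vr}{\alpha}-\frac{r^2}{2\alpha}.
\end{equation}
This gives \eqref{eq:any}, since $2vr-r^2\le v^2$. If \eqref{eq:test} fails, then $-F(y)<-\mu+\frac c{2\alpha}(r^2+v^2)+\sigma q$. Insert this in \eqref{eq:id}, and use $vr\le\frac{1-c}4r^2+\frac{v^2}{1-c}$ and $\frac c2\le\frac1{1-c}$, to obtain \eqref{eq:rej}.
\end{proof}

For a modulus with $\omega(t)\ge t/\amin$ and for $e\ge0$, we write
\begin{equation}\label{eq:conj}
\Omega^*(e)=\sup_{t\ge0}\{et-\Omega(t)\},\qquad\text{so that}\qquad0\le\Omega^*(e)\le\tfrac14\amin e^2 .
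\end{equation}
The next proposition is the core of the paper. One of its steps, which bounds $\Omega$ by a quadratic plus a constant, is borrowed from Nesterov's analysis of universal gradient methods \cite{Nes}. Here that step is applied at a different scale for each comparison point.

\begin{proposition}\label{pr:key}
Fix an outer iteration $k$, a modulus $\omega$ with $\omega(t)\ge t/\amin$, and $e,\varepsilon\ge0$. Suppose that, for every trial $j$ that is performed, there is $v_j$ with
\[
\|u_{kj}\|\le\alpha_{kj}e+v_j,\qquad\|w_{kj}\|\le v_j\le\alpha_{kj}\,\omega(v_j),\qquad R_{x_k}(y_{kj})\le\Omega(\|y_{kj}-x_k\|)+\varepsilon .
\]
If the inner loop stops at the index $J$, then
\[
\Theta_\omega(x_k)\le\frac{2\Omega^*(e)+\varepsilon}{1-\sigma}+q_k+\frac{v_J^2}{2\alpha_k}.
\]
If it never stops, the same bound holds without the last two terms.
\end{proposition}
\begin{proof}
Fix $z\in\dom g$ with $t=\|z-x_k\|>0$; the point $z=x_k$ contributes zero to \eqref{eq:theta}. Put
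\[
\alpha(t)=\frac{(1-c)\,t}{8\,\omega(t)}<\amin ,
\]
and let $j$ be the smallest integer with $\alpha:=\delta^j\alpha_{k0}\le\alpha(t)$. Then $j\ge1$ and $\alpha>\delta\alpha(t)$, so
\begin{equation}\label{eq:scale}
\frac{t^2}{\alpha}\le\frac{8\,\Omega(t)}{\delta(1-c)} .
\end{equation}
We distinguish two cases.

\smallskip
(a) \emph{Trial $j$ is performed and rejected.} We have $v_j<t$. Otherwise $\omega(v_j)/v_j\le\omega(t)/t$, which would give $v_j\le\alpha\omega(v_j)\le\alpha(t)v_j\omega(t)/t<v_j$. Hence $v_j/\alpha\le\omega(v_j)\le\omega(t)$, and
\begin{equation}\label{eq:v}
\frac{v_j^2}{\alpha}\le\frac{v_jt}{\alpha}\le\Omega(t).
\end{equation}
Let $r=\|y_{kj}-x_k\|$. Since $\alpha\le\alpha(t)$,
\[
2\Omega(r)-\frac{(1-c)r^2}{4\alpha}\le2\Omega(r)-2r^2\frac{\omega(t)}t\le2\Omega(t).
\]
The last step holds for $r\le t$ because $\Omega$ is nondecreasing, and for $r\ge t$ because the middle expression is then nonpositive. Now apply \eqref{eq:rej}, together with $\mu_k\ge F(x_k)$, $er\le\Omega(r)+\Omega^*(e)$ and \eqref{eq:v}:
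\[
(1-\sigma)q_{kj}\le2\Omega(t)+\frac{2\Omega(t)}{1-c}+\Omega^*(e)+\varepsilon\le\frac{4\Omega(t)}{1-c}+\Omega^*(e)+\varepsilon .
\]
Insert this in \eqref{eq:cmp}. Using $et\le\Omega(t)+\Omega^*(e)$, \eqref{eq:v} and \eqref{eq:scale}, we find
\[
\ell_{x_k}(z)\le\Big(\frac4{(1-c)(1-\sigma)}+2+\frac4{\delta(1-c)}\Big)\Omega(t)+\frac{2\Omega^*(e)+\varepsilon}{1-\sigma}.
\]
The coefficient of $\Omega(t)$ is at most $\kappa$.

\smallskip
(b) \emph{The loop stops at some $J\le j$.} Then $\alpha_k\ge\alpha$. Apply \eqref{eq:cmp} to the accepted trial, and use $2v_Jt\le v_J^2+t^2$ and \eqref{eq:scale}:
\[
\ell_{x_k}(z)\le q_k+\frac{v_J^2}{2\alpha_k}+et+\frac{t^2}{\alpha_k}
\le q_k+\frac{v_J^2}{2\alpha_k}+\Omega^*(e)+\Big(1+\frac8{\delta(1-c)}\Big)\Omega(t).
\]
Again the coefficient of $\Omega(t)$ is at most $\kappa$.

\smallskip
Taking the supremum over $z$ proves the claim. If the loop never stops, only case (a) occurs.
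\end{proof}

If $\omega$ is admissible, Lemma~\ref{le:mod}(b) allows the choice $e=b\|s_k\|$, $v_j=\|w_{kj}\|$. Thus, for a completed iteration whose trial points satisfy $R_{x_k}(y_{kj})\le\Omega(\|y_{kj}-x_k\|)+\varepsilon$,
\begin{equation}\label{eq:cert}
\Theta_\omega(x_k)\le q_k+\frac{\|w_k\|^2}{2\alpha_k}+\frac{2\Omega^*(b\|s_k\|)+\varepsilon}{1-\sigma}.
\end{equation}

We can now describe the points at which the inner loop may fail to stop.

\begin{proposition}\label{pr:inner}
Suppose that the inner loop of iteration $k$ never stops.
\begin{enumerate}
\item We have $\mu_k=F(x_k)$.
\item Suppose also that $\|m_{kj}\|+\|w_{kj}\|\le\gamma'(\alpha_{kj})$ for all $j$ and some gauge $\gamma'$. Let $\omega_0$ be a modulus with $R_{x_k}(y)\le\Omega_0(\|y-x_k\|)$ for $y$ near $x_k$. Then $x_k$ is $\omega$-stationary for $\omega(t)=\omega_0(t)+\omega_{\gamma'}(t)+t$. In particular, $x_k$ is B-stationary.
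\end{enumerate}
\end{proposition}
\begin{proof}
The trial points lie in a closed ball $U$ centered at $x_k$.

(a) On $U$ we have $R_{x_k}(y)\le C\|y-x_k\|$ for some $C\ge0$. Apply \eqref{eq:rej} with $e=b\|s_k\|$ and $v=\gamma(\alpha_{kj})$, and maximize the resulting bound over $r$:
\[
0\le\mu_k-F(x_k)\le\frac{(C+e)^2\alpha_{kj}}{1-c}+\frac{2\gamma(\alpha_{kj})^2}{(1-c)\alpha_{kj}}\xrightarrow{j\to\infty}0 .
\]

(b) Since $R_{x_k}$ is bounded on $U$, there is $L\ge\max\{1,1/\amin\}$ such that $R_{x_k}(y)\le\Omega_0(\|y-x_k\|)+L\|y-x_k\|^2$ on all of $U$. Apply Proposition~\ref{pr:key} with $e=\varepsilon=0$, $v_j=\|m_{kj}\|+\|w_{kj}\|$ and the modulus $\tilde\omega(t)=\omega_0(t)+\omega_{\gamma'}(t)+Lt$. It gives $\Theta_{\tilde\omega}(x_k)=0$, and $\tilde\omega\le L\omega$. A modulus $\omega_0$ as in the statement always exists by \eqref{eq:unif}, so $x_k$ is B-stationary.
\end{proof}

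\subsection{Convergence to $\omega$-stationary points}\label{sec:limit}

Let $\Delta_k=\mu_k-F(x_{k+1})\ge0$ and $A=2\amax/c$. The test \eqref{eq:test} gives
\begin{equation}\label{eq:delta}
\|s_{k+1}\|^2\le A\Delta_k,\qquad\frac{\|w_k\|^2}{2\alpha_k}\le\frac{\Delta_k}c,\qquad\sigma q_k\le\Delta_k .
\end{equation}
Inequality \eqref{eq:any} for the accepted trial then yields
\begin{equation}\label{eq:acc}
0\le q_k\le F(x_k)-F(x_{k+1})+R_{x_k}(x_{k+1})+b\|s_k\|\|s_{k+1}\|+\frac{\Delta_k}c .
\end{equation}
Set $W_k=\mu_k+\sum_{i>k}\eta_i$, so that $F(x_k)\le\mu_k\le W_k$ and $W_k-\mu_k\to0$. The following lemma covers both nonmonotone rules.

\begin{lemma}\label{le:W}
The sequence $\{W_k\}$ is nonincreasing. For every $n\ge M+1$ there is $n^*\in\{n-M,\dots,n\}$ such that
\[
\mu_i-F(x_{n^*})\le\frac{W_i-W_n}{p}\qquad\text{for all }0\le i<n .
\]
\end{lemma}
\begin{proof}
For the max-rule, $W_k=\Phi_k+\sum_{i\ge k}\eta_i$ and $\Phi_{k+1}\le\max\{\Phi_k,F(x_{k+1})\}\le\Phi_k+\eta_k$. Hence $W_{k+1}\le W_k$. Choose $n^*$ with $F(x_{n^*})=\Phi_n$. Then $\mu_i-F(x_{n^*})=\Phi_i+\eta_i-\Phi_n\le W_i-W_n$.

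For the average-rule, $W_k=\mu_k$ and $\mu_k-\mu_{k+1}=p\Delta_k\ge0$. With $n^*=n$ we get
\[
\mu_i-F(x_n)=\mu_i-\mu_{n-1}+\frac{\mu_{n-1}-\mu_n}p\le\frac{\mu_i-\mu_n}p.\qedhere
\]
\end{proof}

Next we show that the quantities in \eqref{eq:cert} vanish along convergent subsequences. The backward induction goes back to \cite{GLL}. Localized versions for methods without momentum appear in \cite{OW} and, for discontinuous $g$ and a locally Lipschitz gradient, in \cite{JW}.

\begin{proposition}\label{pr:vanish}
Let Algorithm~\ref{alg} generate an infinite sequence, and let $\{x_k\}_{k\in K}$ be a convergent subsequence. Then $\{\mu_k\}$ has a finite limit $\mu_\infty$ and, along $K$,
\[
F(x_k)\to\mu_\infty,\qquad\Delta_{k-1}\to0,\qquad\Delta_k\to0,\qquad q_k\to0 .
\]
\end{proposition}
\begin{proof}
The function $F$ is bounded below on bounded sets, and $W_k\ge F(x_k)$. Hence $W_k$ and $\mu_k$ converge to a common finite limit $\mu_\infty$.

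It suffices to show that every infinite subset of $K$ has a further infinite subset along which the four limits hold. We may therefore assume that $(k+M+1)^*=k+l$ for all $k\in K$, with a fixed $l\in\{1,\dots,M+1\}$. All limits and bounds below are taken along $K$.

The numbers $\Delta_{k-1}\le W_0-F(x_k)$ are bounded, so $s_k$ is bounded by \eqref{eq:delta}. By \eqref{eq:proxbdd} and induction on $i$, the vectors $x_{k+i}$ and $s_{k+i}$ are bounded for $0\le i\le l$. Lemma~\ref{le:W} gives
\[
\mu_k-\frac{W_k-W_{k+M+1}}p\le F(x_{k+l})\le\mu_{k+l},
\]
so $F(x_{k+l})\to\mu_\infty$.

Suppose now that $F(x_{k+i+1})\to\mu_\infty$ for some $0\le i<l$. Then $\Delta_{k+i}\to0$. Hence $s_{k+i+1}\to0$ by \eqref{eq:delta}, and $R_{x_{k+i}}(x_{k+i+1})\to0$ by \eqref{eq:unif}. Since $s_{k+i}$ is bounded, \eqref{eq:acc} gives $F(x_{k+i})\ge F(x_{k+i+1})-o(1)$. Together with $F(x_{k+i})\le\mu_{k+i}$, this shows that $F(x_{k+i})\to\mu_\infty$.

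By backward induction, $F(x_{k+1})$ and $F(x_k)$ both tend to $\mu_\infty$. Thus $\Delta_k\to0$ and $\Delta_{k-1}\to0$, and \eqref{eq:acc} gives $q_k\to0$.
\end{proof}

We come to the main result.

\begin{theorem}\label{th:main}
Let Algorithm~\ref{alg} generate an infinite sequence, and let $x_k\to\bar x$ along $K$. Then $\bar x\in\dom g$, and the following hold.
\begin{enumerate}
\item Let $\omega_0$ be a modulus with $R_{\bar x}(y)\le\Omega_0(\|y-\bar x\|)$ for all $y\in\dom g$ near $\bar x$. Then $\bar x$ is $\omega$-stationary for $\omega(t)=\omega_0(t)+\omega_\gamma(t)+t$.
\item Let $\omega$ be an admissible modulus with $R_{\bar x}(y)\le\Omega(\|y-\bar x\|)$ for all $y\in\dom g$. Then
\[
g(z)\ge g(\bar x)-\langle\nabla f(\bar x),z-\bar x\rangle-\frac{10\,\|z-\bar x\|\,\omega(\|z-\bar x\|)}{\delta(1-c)(1-\sigma)}\qquad\forall z\in\X .
\]
\item We have $F(\bar x)=\lim_k\mu_k$, and $\dist\big(-\nabla f(x_{k+1}),\partial_Pg(x_{k+1})\big)\to0$ along $K$.
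\end{enumerate}
\end{theorem}
\begin{proof}
By lower semicontinuity, $F(\bar x)\le W_0<\infty$. By Proposition~\ref{pr:vanish} and \eqref{eq:delta}, the quantities $s_k$, $s_{k+1}$, $q_k$ and $\|w_k\|^2/\alpha_k$ tend to zero along $K$. In particular, one closed ball $U$ centered at $\bar x$ contains $x_k$ and all trial points $y_{kj}$ for $k\in K$.

(b) We use the bound on $R_{\bar x}$ only on $U\cap\dom g$. Let
\[
\varepsilon_k=\max_{y\in U}\Big(|R_{x_k}(y)-R_{\bar x}(y)|+\big|\Omega(\|y-x_k\|)-\Omega(\|y-\bar x\|)\big|\Big).
\]
The functions $(x,y)\mapsto R_x(y)$ and $(x,y)\mapsto\Omega(\|y-x\|)$ are uniformly continuous on $U\times U$, so $\varepsilon_k\to0$ along $K$. Every trial point of an iteration $k\in K$ satisfies $R_{x_k}(y_{kj})\le\Omega(\|y_{kj}-x_k\|)+\varepsilon_k$. Hence \eqref{eq:cert} and \eqref{eq:conj} give $\Theta_\omega(x_k)\to0$ along $K$. For every $z\in\dom g$,
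\begin{equation}\label{eq:limit}
g(x_k)\le g(z)+\langle\nabla f(x_k),z-x_k\rangle+\kappa\,\Omega(\|z-x_k\|)+\Theta_\omega(x_k).
\end{equation}
Passing to the limit and using the lower semicontinuity of $g$ proves (b).

(a) Since $R_{\bar x}$ is bounded on $U$, there is $L\ge\max\{1,1/\amin\}$ such that $R_{\bar x}(y)\le\Omega_0(\|y-\bar x\|)+L\|y-\bar x\|^2$ on $U\cap\dom g$. The modulus $\tilde\omega(t)=\omega_0(t)+\omega_\gamma(t)+Lt$ is admissible, so the proof of (b) applies to it. This proves (a), since $\tilde\omega\le L\omega$.

(c) A modulus $\omega_0$ as in (a) always exists by \eqref{eq:unif}. Inequality \eqref{eq:limit} for $\tilde\omega$ and $z=\bar x$ gives $\limsup_Kg(x_k)\le g(\bar x)$. Thus $F(\bar x)=\lim_KF(x_k)=\mu_\infty$. The statement on the distance adapts an argument of \cite{JKMW,KM,LS1} and is proved in Appendix~\ref{sec:app}.
\end{proof}

We first specialize the theorem to the unmodified method of Lapucci and Scuppa.

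\begin{corollary}\label{cor:ggmm}
Consider GGMM for problem \eqref{eq:set}, with any $\tau\in[0,\amin)$, any $a\ge1$, and either nonmonotone rule.
\begin{enumerate}
\item The inner loop stops at every iterate that is not B-stationary, provided that $\tau>0$, or $a>1$, or $\eta_k>0$, or $p<1$.
\item Every accumulation point $\bar x$ of an infinite run is B-stationary.
\item If $R_{\bar x}(y)\le H\|y-\bar x\|^{1+\nu}$ for $y\in D$ near $\bar x$, with $\nu\in(0,1]$, then $\bar x$ is $t^\nu$-stationary. For $\nu=1$ it is P-stationary. If the bound holds for all $y\in D$, then \eqref{eq:holder} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) If $\tau>0$ or $a>1$, then $\gamma'=\beta_{k0}\|s_k\|\chi_k$ is a gauge, and Proposition~\ref{pr:inner}(b) applies. If $\eta_k>0$, Proposition~\ref{pr:inner}(a) applies. If $p<1$ and $k\ge1$, then $\mu_k-F(x_k)=(1-p)\Delta_{k-1}$. An infinite loop then forces $\Delta_{k-1}=0$, and hence $s_k=0$. Since also $s_0=0$, Proposition~\ref{pr:inner}(b) applies with $\gamma'=0$.

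Parts (b) and (c) follow from Theorem~\ref{th:main} with $\gamma=0$ and $\sigma=0$. For \eqref{eq:holder}, take $\omega(t)=\max\{Ht^\nu,t/\amin\}$.
\end{proof}

The case $\tau=0$, $a=1$ is ordinary backtracking along the heavy-ball ray. For momentum terms, therefore, the curve is not needed when $p<1$ or all $\eta_k>0$. For general directions, its shape determines the result.

\begin{corollary}\label{cor:dir}
Let $\tau\in(0,\amin)$ and $a\ge1$, or let $\tau=0$ and $a>1$. Let $d_k$ be arbitrary vectors with $\|d_k+\nabla f(x_k)\|\le\Gamma$. Run Algorithm~\ref{alg} along the curve \eqref{eq:curve}, that is, with $m_{kj}=0$ and $w_{kj}=\alpha_{k0}\chi_k(\alpha_{kj})(d_k+\nabla f(x_k))$. Then the inner loop stops at every iterate that is not B-stationary, and every accumulation point $\bar x$ of an infinite run is B-stationary. If $R_{\bar x}(y)\le H\|y-\bar x\|^{1+\nu}$ near $\bar x$, with $\nu\in(0,1]$, then $\bar x$ is
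\begin{enumerate}
\item $t^\nu$-stationary if $\tau>0$;
\item $t^{\min\{\nu,1-1/a\}}$-stationary if $\tau=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use the gauge $\gamma(\alpha)=\Gamma\amax\big(\max\{\alpha-\tau,0\}/(\amin-\tau)\big)^a$ in Proposition~\ref{pr:inner}(b) and Theorem~\ref{th:main}(a), and apply Lemma~\ref{le:mod}(c).
\end{proof}

\begin{remark}
The vectors $d_k$ need not be descent directions, and the bound $\Gamma$ can be enforced by rescaling $d_k+\nabla f(x_k)$.

Neither exponent can be increased. For $\nu$, a stronger condition would exclude local minimizers, by Proposition~\ref{pr:best} and Example~\ref{ex:between}. For $1-1/a$, run Algorithm~\ref{alg} on Example~\ref{ex:dir}, where $f$ is quadratic. No iterate is B-stationary, so the run is infinite. It is bounded because $f(x_k)\le W_0$. Its accumulation points are B-stationary and lie on the closed right half-axis, so $x_k\to0$. The origin is not $\omega$-stationary for any $\omega(t)=o(t^{1-1/a})$.
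\end{remark}

\subsection{Worst-case rates}\label{sec:rates}

We now bound $\Theta_\omega$ after finitely many outer iterations. The smoothness hypothesis below holds if $\omega$ is a modulus of continuity of $\nabla f$ on a convex set containing the iterates and the trial points. By \eqref{eq:proxbdd} and \eqref{eq:unif}, every bounded run satisfies it for all $N$ with one admissible $\omega$, even if $\nabla f$ is merely continuous.

\begin{theorem}\label{th:rate}
Let $F\ge F_{\rm low}>-\infty$, and suppose that Algorithm~\ref{alg} completes $N\ge M+2$ iterations. Let $\omega$ be an admissible modulus such that $R_{x_k}(y_{kj})\le\Omega(\|y_{kj}-x_k\|)$ for all trials with $k<N$. Put
\[
E_N=\frac{F(x_0)-F_{\rm low}+\sum_i\eta_i}{p\,\lfloor N/(M+2)\rfloor},\qquad\lambda=(2+Ab^2\amin)^2 .
\]
Then
\begin{equation}\label{eq:rate0}
\min_{k<N}\Theta_\omega(x_k)\le\frac{2\lambda}{1-\sigma}\,\Omega\big(\sqrt{AE_N}\big).
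\end{equation}
If $\sigma>0$, then also
\begin{equation}\label{eq:rate1}
\min_{k<N}\Theta_\omega(x_k)\le\Big(\frac1\sigma+\frac1c+\frac{\lambda^2A}{2(1-\sigma)\amin}\Big)E_N .
\end{equation}
\end{theorem}
\begin{proof}
Write $E=E_N$, $h=\sqrt{AE}$ and $B=Ab^2\amin$. The numerator of $E$ is $W_0-F_{\rm low}$, and $W_n\ge F_{\rm low}$ for all $n\le N$. Hence some positive multiple $n\le N$ of $M+2$ satisfies $W_{n-M-2}-W_n\le pE$. Let $k=n^*-1$, so that $n-M-2\le k-1<k<n$. Lemma~\ref{le:W} gives
\[
\Delta_k=\mu_k-F(x_{k+1})\le E,\qquad\mu_{k-1}-F(x_{k+1})\le E .
\]
By \eqref{eq:delta}, $\|s_{k+1}\|\le h$ and
\[
\frac{\|s_k\|^2}A\le\mu_{k-1}-F(x_k)\le E+F(x_{k+1})-F(x_k).
\]
Adding this to \eqref{eq:acc} cancels the function values:
\[
q_k+\frac{\|s_k\|^2}A\le\frac{2E}c+\Omega(h)+b\|s_k\|h .
\]
We have $b\|s_k\|h\le\frac{\|s_k\|^2}{2A}+\frac{Ab^2h^2}2$. Admissibility gives $h^2\le\amin\Omega(h)$, and therefore $2E/c=h^2/\amax\le\Omega(h)$. It follows that
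\[
q_k+\frac{\|s_k\|^2}{2A}\le\Big(2+\frac B2\Big)\Omega(h).
\]
In particular, $e=b\|s_k\|$ satisfies
\begin{equation}\label{eq:e}
\amin e^2\le(4B+B^2)\,\Omega(h)\le\lambda\,\Omega(h).
\end{equation}
By \eqref{eq:cert} with $\varepsilon=0$ and by \eqref{eq:delta},
\begin{equation}\label{eq:three}
\Theta_\omega(x_k)\le q_k+\frac Ec+\frac{2\Omega^*(e)}{1-\sigma}.
\end{equation}
The first two terms add up to at most $\frac{5+B}2\Omega(h)\le\lambda\Omega(h)$. The third is at most $\frac{\lambda}{2(1-\sigma)}\Omega(h)$, by \eqref{eq:conj} and \eqref{eq:e}. This proves \eqref{eq:rate0}.

For \eqref{eq:rate1} we need a finer bound on $\Omega^*(e)$. Let $T=\lambda h$. Since $\lambda\ge1$, \eqref{eq:e} gives $\amin e^2\le\Omega(T)$. For $t\ge T$ we get $e^2\le\Omega(t)/\amin\le\omega(t)^2$, so $et\le\Omega(t)$. For $0<t<T$,
\[
e^2t^2\le\frac{T^2}{\amin}\,t^2\,\frac{\omega(T)}T\le\frac{T^2}{\amin}\,\Omega(t),\qquad\text{so}\qquad et\le\Omega(t)+\frac{T^2}{4\amin}.
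\]
Hence $\Omega^*(e)\le\lambda^2AE/(4\amin)$. Insert this bound and $q_k\le E/\sigma$, which follows from \eqref{eq:delta}, in \eqref{eq:three}.
\end{proof}

The constants depend only on the parameters of the algorithm. For a $\nu$-H\"older gradient and $\gamma=0$, the bound \eqref{eq:rate0} is $O(N^{-(1+\nu)/2})$. The next example shows that this is the exact worst-case order of GGMM, even on a rectangle. For $\nu<1$, taking $\sigma>0$ therefore strictly improves the worst case.

\begin{example}\label{ex:rate}
Let $\nu\in(0,1]$, $N\ge1$, $h=N^{-1/2}$ and
\[
D=[0,2hN]\times[-h,h],\qquad f(\xi,\zeta)=-2h\xi+\frac2{1+\nu}|\zeta|^{1+\nu},\qquad x_0=(0,h).
\]
Then $f(x_0)-\min_Df\le6$. The function $\omega(t)=4\max\{t^\nu,t\}$ is a modulus of continuity of $\nabla f$, and it does not depend on $N$. Run GGMM with $\amin=\amax=1$ and $\beta_{k0}=0$, so that $\omega$ is admissible.

Since $2h^\nu\ge2h$, the first trial point at $(2hk,\pm h)$ is $(2h(k+1),\mp h)$ for every $k<N$. This step has squared length $8h^2$ and decreases $f$ by $4h^2$, so it passes \eqref{eq:oldtest}. Hence $x_k=(2hk,(-1)^kh)$ for $k\le N$.

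Let $\theta=(4\kappa)^{-1/\nu}$, and obtain $z$ by moving $x_k$ a distance $\theta h$ towards the horizontal axis. Then
\[
\Theta_\omega(x_k)\ge2\theta h^{1+\nu}-4\kappa(\theta h)^{1+\nu}=\theta\,N^{-(1+\nu)/2}\qquad\text{for all }k\le N .
\]
The order is the same if $\kappa$ is replaced by any larger constant.
\end{example}

\begin{remark}
For $g=0$, the inequality $\Theta_\omega(x)\le\Omega(t)$ with $t>0$ implies $\|\nabla f(x)\|\le(\kappa+1)\omega(t)$. In the H\"older case with $\gamma=0$, \eqref{eq:rate1} thus gives $\min_{k<N}\|\nabla f(x_k)\|=O(N^{-\nu/(1+\nu)})$, which is the known rate of the gradient method \cite{Yas}. For $\nu=1$, no first-order method has a better dimension-free rate \cite{CDHS}. The order $1/N$ in \eqref{eq:rate1} is therefore optimal in that case.
\end{remark}

\begin{remark}\label{re:stop}
By \eqref{eq:cert} and \eqref{eq:conj}, the computable number
\[
q_k+\frac{\|w_k\|^2}{2\alpha_k}+\frac{\amin b^2\|s_k\|^2}{2(1-\sigma)}
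\]
bounds $\Theta_\omega(x_k)$ simultaneously for all moduli allowed in Theorem~\ref{th:rate}. By Proposition~\ref{pr:vanish}, it tends to zero along every convergent subsequence. It can thus serve as a stopping test that requires neither the modulus nor a description of the normal cones.
\end{remark}

\section{Conclusions}\label{sec:concl}

Backtracking projected and proximal gradient methods with momentum adapt to the smoothness of the objective. Their accumulation points satisfy the strongest first-order necessary condition for the modulus of continuity of the gradient, with a constant that is independent of the feasible set. The same argument gives the exact worst-case rate of GGMM for H\"older gradients, and the rate $O(1/N)$ after a small change to the acceptance test. General directions can be used once their deviation from the gradient ray enters that test. A search curve of order $a$ then limits the H\"older exponent to exactly $1-1/a$, whereas a curve that joins the ray imposes no limit.

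Our study is theoretical, and the practical effect of the two added terms in \eqref{eq:test} remains to be tested. We have not optimized the constant $\kappa$, and we do not know whether the order $1/N$ is optimal for moduli other than the Lipschitz one.

\appendix
\section{Additional Proofs}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{le:mod}]
For (a), take $\omega(t)=\sup_{0<s\le T}\varphi(s)\min\{1,t/s\}$, which majorizes $\varphi$. Both $\omega$ and $\omega_\gamma$ are finite, because $\varphi$ and $\gamma(\alpha)/\alpha$ are bounded. Both are suprema of functions of the form $t\mapsto\min\{c_1,c_2t\}$ with $c_1,c_2\ge0$. Hence they vanish at $0$, they are nondecreasing, and their ratios to $t$ are nonincreasing. These two monotonicity properties imply continuity on $(0,\infty)$. Continuity at $0$ follows because, for every small $\rho>0$,
\[
\omega(t)\le\max\Big\{\sup_{s\le\rho}\varphi(s),\frac t\rho\sup\varphi\Big\},\qquad
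\omega_\gamma(t)\le\max\Big\{\sup_{\alpha\le\rho}\frac{\gamma(\alpha)}\alpha,\frac t\rho\Big\}.
\]
If $v\le\gamma(\alpha)$, then $\omega_\gamma(v)\ge\min\{v,\gamma(\alpha)\}/\alpha=v/\alpha$. This completes (b).

The first claim in (c) follows from $\min\{t,\Gamma\alpha^a\}\le t^{1-1/a}\Gamma^{1/a}\alpha$. For the second, only $\alpha>\tau$ contributes to the supremum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:best}]
Suppose that $\tilde f$ exists. For $z$ near $x$, local minimality gives
\[
\ell_x(z)\le\tilde f(z)-\tilde f(x)-\langle\nabla\tilde f(x),z-x\rangle\le C'\,\Omega(\|z-x\|).
\]
Conversely, let $x$ be $\omega$-stationary with constant $C$, and set
\[
\tilde f(z)=\langle\nabla f(x),z-x\rangle+2C\int_0^{\|z-x\|}\omega(s)\,ds .
\]
Since $\omega(s)\ge s\,\omega(t)/t$ for $s\le t$, we have $2\int_0^t\omega\ge\Omega(t)$. So $x$ is a local minimizer of $\tilde f+g$. Moreover, $\nabla\tilde f(z)=\nabla f(x)+2C\,G(z-x)$, where $G(y)=\omega(\|y\|)\,y/\|y\|$ and $G(0)=0$. Let $\|y\|\ge\|y'\|>0$ and $t=\|y-y'\|>0$, so that $\|y\|\ge t/2$. By subadditivity,
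\[
\|G(y)-G(y')\|\le\omega(\|y\|)-\omega(\|y'\|)+\omega(\|y\|)\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|
\le\omega(t)+2t\,\frac{\omega(\|y\|)}{\|y\|}\le5\,\omega(t).
\]
The case $y'=0$ is immediate.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:main}(c)]
Since $x_{k+1}\in\prox_{\alpha_kg}(x_k-\alpha_k\nabla f(x_k)+u_k)$, we have
\[
-\nabla f(x_k)+\frac{u_k-s_{k+1}}{\alpha_k}\in\partial_Pg(x_{k+1}).
\]
Along $K$, both $\nabla f(x_{k+1})-\nabla f(x_k)$ and $e_k:=b\|s_k\|$ tend to zero. It therefore suffices to show that $\|w_k\|/\alpha_k\to0$ and $t_k/\alpha_k\to0$, where $t_k=\|s_{k+1}\|$. Along a subsequence on which $\alpha_k$ is bounded away from zero, this follows from \eqref{eq:delta} and $\Delta_k\to0$.

It remains to consider a subsequence on which $\alpha_k\to0$. There $\|w_k\|\le\gamma(\alpha_k)=o(\alpha_k)$. For large $k$ we have $\alpha_k<\amin$, so the trial with stepsize $\hat\alpha=\alpha_k/\delta$ was performed and rejected. Denote by $\hat q$ and $\hat r$ its values of $q$ and $r$. Apply \eqref{eq:rej} with $e=e_k$ and $v=\gamma(\hat\alpha)=o(\hat\alpha)$, and use \eqref{eq:unif}:
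\[
0\le(1-\sigma)\hat q\le\hat r\big(\omega_U(\hat r)+e_k\big)-\frac{(1-c)\hat r^2}{4\hat\alpha}+o(\hat\alpha).
\]
Since $\hat r$ is bounded and $\hat\alpha\to0$, this forces $\hat r\to0$. The right-hand side is at most $\hat\alpha(\omega_U(\hat r)+e_k)^2/(1-c)+o(\hat\alpha)$. Hence $\hat q=o(\alpha_k)$.

Now combine $q_k\ge0$ with \eqref{eq:cmp} for the rejected trial at $z=x_{k+1}$:
\[
\frac{t_k^2}{2\alpha_k}-o(1)\,t_k\le\ell_{x_k}(x_{k+1})\le o(\alpha_k)+o(1)\,t_k+\frac{\delta\,t_k^2}{2\alpha_k}.
\]
Dividing by $\alpha_k$ gives $\frac{1-\delta}2(t_k/\alpha_k)^2\le o(1)+o(1)\,t_k/\alpha_k$, and so $t_k/\alpha_k\to0$.
\end{proof}

\end{document}
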